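# SHORT PROOFS OF THE DEDIEU–SHUB THEOREMS ON OVERDETERMINED NEWTON ITERATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give short proofs, with the same or better constants, of the gamma and alpha theorems of Dedieu and Shub for analytic systems with injective derivative. Only Taylor's formula and orthogonal projection are needed for the estimates. Their multihomogeneous theorem is obtained with the constant 0.16 in place of 0.15872, provided that the zero is normalized as in their proof, or the equations share one multidegree, or the system is square. An example shows that without these provisos the theorem is false.

## I. INTRODUCTION

Estimates for Newton's method from data at one point go back to Smale [10]; see also [1] and [3]. Dedieu and Shub [5] extended them to systems with more equations than unknowns. Their main results are three affine theorems (Theorems 1–3 there) and a multihomogeneous one (Theorem 7 there). Local convergence has since been studied by Li, Zhang and Jin [9], Ferreira, Gonçalves and Oliveira [6], Gonçalves [8], and Breiding and Vannieuwenhoven [2]. Here we prove all four theorems by one device: the Newton iterate solves a linear least squares problem, so it can be compared with any other point admissible in that problem. No result from these papers is used.

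### A) The affine case

Let $f:\mathbb E\to\mathbb F$ be an analytic map between real or complex Hilbert spaces. For a bounded operator $A$ put $\sigma(A)=\inf_{\|w\|=1}\|Aw\|$. Then $\sigma(A)>0$ exactly when $A$ is injective with closed image. In that case $A^\dagger=(A^*A)^{-1}A^*$ has norm $1/\sigma(A)$, and $AA^\dagger$ is the orthogonal projection onto $\operatorname{im}A$.

Where $\sigma(Df(x))>0$, set $N_f(x)=x-Df(x)^\dagger f(x)$ and
$$\gamma_1(f,x)=\sup_{k\ge2}\Big(\|Df(x)^\dagger\|\frac{\|D^kf(x)\|}{k!}\Big)^{\frac1{k-1}},\qquad \alpha_1(f,x)=\gamma_1(f,x)\,\|Df(x)^\dagger\|\,\|f(x)\|.$$
We write $x_n=N_f^n(x)$ and $\psi(u)=1-4u+2u^2$.

We assume $0<\gamma_1<\infty$, since $\gamma_1=0$ means that $f$ is affine. As is implicit in [5], the domain of $f$ must contain the closed ball under discussion: the ball about $\zeta$ through $x$ in the gamma theorems, and the stated ball in Theorem 3.

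**Theorem 1.** *Suppose that $f(\zeta)=0$, $\sigma(Df(\zeta))>0$ and $v=\|x-\zeta\|\gamma_1(f,\zeta)\le\frac{3-\sqrt7}2$. Then every $x_n$ is defined and*
$$\|x_n-\zeta\|\le 2^{1-2^n}\|x-\zeta\|.$$

**Theorem 2.** *Suppose that $\sigma(Df(\zeta))>0$, $Df(\zeta)^\dagger f(\zeta)=0$ and $v=\|x-\zeta\|\gamma_1(f,\zeta)<1-\frac{\sqrt2}2$. If*
$$\lambda=\frac{v+(2-v)\,\alpha_1(f,\zeta)}{\psi(v)}<1,$$
*then every $x_n$ is defined and $\|x_n-\zeta\|\le\lambda^n\|x-\zeta\|$.*

In [5] and [6] the residual term carries an extra factor $\sqrt2$, which comes from Wedin's theorem [11]. Without it, $\zeta$ attracts as soon as $\alpha_1<1/2$. This threshold is optimal: the example $f(x)=(x,x^2+a)$ of [5] has $\alpha_1(f,0)=|a|$ and $DN_f(0)=-2a$.

For the alpha theorem let
$$m(\lambda)=\frac{\lambda\psi(\lambda)^2-4\lambda^2}{\psi(\lambda)^2+4\lambda(1-\lambda)}.$$

**Theorem 3.** *Suppose that $\sigma(Df(x))>0$, $0<\lambda<1-\frac{\sqrt2}2$ and $\alpha_1(f,x)\le m(\lambda)$. Let $\mathcal B$ be the closed ball about $x$ of radius $\lambda/\gamma_1(f,x)$. Then*

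1. *$N_f$ maps $\mathcal B$ into its interior;*
2. *$N_f$ is a contraction on $\mathcal B$, with a constant $q<1-\alpha_1(f,x)/\lambda$;*
3. *exactly one $\zeta\in\mathcal B$ satisfies $Df(\zeta)^\dagger f(\zeta)=0$, and it is an interior point.*

Theorem 3 of [5] assumes $\alpha_1\le m(\kappa,\lambda)$ at the value of $\lambda$ that maximizes
$$m(\kappa,\lambda)=m(\lambda)-\frac{4(\kappa-1)\lambda^2(1-\lambda)}{\psi(\lambda)^2+4\lambda(1-\lambda)},\qquad \kappa=\|Df(x)\|\,\|Df(x)^\dagger\|\ge1.$$
(This is the function derived in the proof there. The printed statement has $\lambda-1$ for $1-\lambda$.) So our Theorem 3 contains theirs and removes the dependence on $\kappa$.

For Theorem 1 alone, our proof is Smale's computation reduced to a few lines, and we claim only economy. For Theorems 2 and 3 we dispense with Wedin's theorem and with the estimates of [5] for the variation of the invariants from point to point.

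### B) The multihomogeneous case

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathbb E=\mathbb E_1\times\dots\times\mathbb E_s$ be a product of finite dimensional inner product spaces over $\mathbb K$. Write $y=(y^{(1)},\dots,y^{(s)})$, and let $\mathbb E^*$ be the set of points with no zero block. A *rescaling* $y\mapsto\mu y$ multiplies each block $y^{(j)}$ by a scalar $\mu_j\neq0$.

Let $f=(f_1,\dots,f_\ell)$ be analytic and multihomogeneous, on a domain invariant under rescalings. Thus $f_i(\mu y)=\prod_j\mu_j^{e_{ij}}f_i(y)$, and $(e_{i1},\dots,e_{is})$ is the multidegree of $f_i$. For $y,\zeta\in\mathbb E^*$ put
$$y^\perp=\prod_j (y^{(j)})^\perp,\qquad \|w\|_\zeta^2=\sum_j\frac{\|w^{(j)}\|^2}{\|\zeta^{(j)}\|^2},\qquad d_P(y,\zeta)^2=\sum_j\sin^2\theta_j,$$
where $\theta_j$ is the angle between the lines $\mathbb Ky^{(j)}$ and $\mathbb K\zeta^{(j)}$. The iteration and the invariant are now
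$$N_f(y)=y-(Df(y)|_{y^\perp})^\dagger f(y),$$
$$\gamma_1(f,\zeta)=\max\Big(1,\ \sup_{k\ge2}\Big(\|(Df(\zeta)|_{\zeta^\perp})^\dagger\|_\zeta\frac{\|D^kf(\zeta)\|_\zeta}{k!}\Big)^{\frac1{k-1}}\Big).$$
The exponent applies to the whole product, as it does in the proofs of [5].

**Theorem 4.** *Let $x,\zeta\in\mathbb E^*$, with $f(\zeta)=0$, $Df(\zeta)|_{\zeta^\perp}$ injective and*
$$d_P(x,\zeta)\,\gamma_1(f,\zeta)\le0.16 .$$
*Assume one of the following:*

*(a) $x-\zeta\in x^\perp$;*

*(b) all the $f_i$ have the same multidegree;*

*(c) the system is square, that is, $\ell=\dim\zeta^\perp$.*

*Then every $x_n=N_f^n(x)$ is defined and*
$$d_P(x_n,\zeta)\le2^{1-2^n}d_P(x,\zeta).$$

Condition (a) restricts neither the system nor the starting point. When $d_P(x,\zeta)<1$, exactly one rescaling of $\zeta$ satisfies it, so (a) only specifies the representative at which $\gamma_1$ is computed. In cases (b) and (c), the convention on the domain refers to the rescaling of $x$ that satisfies (a).

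Theorem 7 of [5] has the constant $0.15872$ and none of (a)–(c). Its proof imposes (a) on the ground that $N_f$ commutes with rescalings, a fact taken from the underdetermined case [4]. But for an overdetermined system of mixed degrees, a rescaling changes the weights in the least squares problem. The unrestricted statement is then false, as the following example shows.

**Example.** Take $s=1$, $f(a,t)=(t,t^2)$ and $\zeta=(1,0)$, so that $\gamma_1(f,\zeta)=1$. At a real point $(a,t)$ with $a\ne0$, the Newton step is a multiple of $(-t/a,1)$, and it replaces $t$ by $2t^3/(1+4t^2)$. From $x=(R,2)$ we get
$$t_0=2,\qquad t_1=\tfrac{16}{17},\qquad t_2=\tfrac{8192}{22321}>\tfrac13,$$
while the first coordinate remains $R+O(1/R)$. As $R\to\infty$ we have $d_P(x,\zeta)\to0$, but $d_P(x_2,\zeta)/d_P(x,\zeta)\to t_2/t_0>1/6$. The statement would require this ratio to be at most $1/8$, so no positive constant can save it.

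Theorem 4 therefore gives the statement of [5] for square systems and for systems of one multidegree, and a corrected statement for all other systems. The argument in [5] takes seven lemmas and results from [4] on distances between subspaces. We know of no other in the overdetermined multihomogeneous case; for square homogeneous systems see [1, Chapter 14] and [3, Theorem 16.38].

Our proof takes two short lemmas beyond the affine ones. It compares each iterate with a nearby multiple of $\zeta$ and sums the displacements of these multiples. Following a moving zero in this way is familiar from work on non-isolated solutions, such as Yamashita and Fukushima [12].

## II. THE PROOFS OF THEOREMS 1–3

We write
$$L_y(z)=f(y)+Df(y)(z-y),\qquad \delta(u)=\frac1{(1-u)^2}-1=\frac{u(2-u)}{(1-u)^2}.$$
For a given $d>0$ we put $\varepsilon_n=2^{1-2^n}d$, so that $\varepsilon_0=d$ and $\varepsilon_{n+1}=\varepsilon_n^2/(2d)$.

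The first lemma is the basic property of linear least squares. We use it with $H=\mathbb E$ here and with $H=y^\perp$ in Section III.

**Lemma 1.** *Let $H$ be a closed subspace, and let $B=Df(y)|_H$ satisfy $\sigma(B)\ge\tau>0$. Put $N=y-B^\dagger f(y)$ and $\pi=BB^\dagger$. For every $z\in y+H$,*
$$\tau\|N-z\|\le\|\pi L_y(z)\|\le\|L_y(z)\|,\qquad L_y(N)=(I-\pi)L_y(z).$$

*Proof.* Both assertions follow from $B(z-N)=B(z-y)+\pi f(y)=\pi L_y(z)$. ∎

The second lemma consists of Smale's geometric series [10].

**Lemma 2.** *Suppose that $\|D^kf(a)\|/k!\le\sigma\gamma^{k-1}$ for all $k\ge2$, and that $\gamma\|y-a\|\le u<1$. Then*
$$\|Df(y)-Df(a)\|\le\sigma\delta(u),\qquad \|L_y(a)-f(a)\|\le\frac{\sigma\gamma\|y-a\|^2}{(1-u)^2},\qquad \|D^2f(y)\|\le\frac{2\sigma\gamma}{(1-u)^3}.$$
*If moreover $\sigma=\sigma(Df(a))$, then $\sigma(Df(y))\ge\sigma\psi(u)/(1-u)^2$.*

*Proof.* With $h=y-a$ and $T_k=D^kf(a)/k!$, the three expressions inside the norms are
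$$\sum_{k\ge2}kT_kh^{k-1},\qquad-\sum_{k\ge2}(k-1)T_kh^k,\qquad\sum_{k\ge2}k(k-1)T_kh^{k-2}.$$
Bound each term and sum. The last assertion follows from the first by the triangle inequality, because $1-\delta(u)=\psi(u)/(1-u)^2$. ∎

*Proof of Theorem 1.* Let $\sigma=\sigma(Df(\zeta))$, $\gamma=\gamma_1(f,\zeta)$ and $d=\|x-\zeta\|$. We may assume $d>0$. For $\|y-\zeta\|\le d$, Lemmas 1 and 2 with $z=a=\zeta$ and $u=v$ give
$$\|N_f(y)-\zeta\|\le\frac{\gamma\|y-\zeta\|^2}{\psi(v)}\le\frac{\|y-\zeta\|^2}{2d},$$
since $\psi(v)\ge2v$ for $v\le\frac{3-\sqrt7}2$. By induction, $\|x_n-\zeta\|\le\varepsilon_n$. ∎

In place of Wedin's theorem we use the following elementary form of the classical perturbation bound for orthogonal projections (compare [11]).

**Lemma 3.** *Suppose that $\sigma(A)>0$, $\|B-A\|\le\eta\,\sigma(A)$ with $\eta<1$, and $r\perp\operatorname{im}A$. Then the orthogonal projection $b$ of $r$ onto $\operatorname{im}B$ satisfies $\|b\|\le\eta\|r\|$.*

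*Proof.* Assume $b=Bw\ne0$, and put $a=Aw$ and $t=\|b\|^2/\|a\|^2$. Then $\|b-a\|\le\eta\|a\|$. Expanding both sides shows that $\|b-ta\|^2=t\|b-a\|^2$, and so $\|b-ta\|\le\eta\|b\|$. Hence
$$\|b\|^2=\langle r,b\rangle=\langle r,b-ta\rangle\le\eta\|r\|\,\|b\|.\qquad∎$$

*Proof of Theorem 2.* Take $\sigma$ and $\gamma$ as in the previous proof, and let $u=\gamma\|y-\zeta\|\le v$. The hypothesis says that $f(\zeta)\perp\operatorname{im}Df(\zeta)$. With $\pi$ the projection onto $\operatorname{im}Df(y)$, Lemmas 2 and 3 give
$$\|\pi L_y(\zeta)\|\le\|L_y(\zeta)-f(\zeta)\|+\delta(u)\|f(\zeta)\|\le\sigma\,\frac{u+(2-u)\alpha_1(f,\zeta)}{(1-u)^2}\,\|y-\zeta\|.$$
By Lemma 1,
$$\|N_f(y)-\zeta\|\le\frac{u+(2-u)\alpha_1(f,\zeta)}{\psi(u)}\,\|y-\zeta\|.$$
Both $u/\psi(u)$ and $(2-u)/\psi(u)$ increase on $[0,v]$; the derivative of the latter is $(7-8u+2u^2)/\psi(u)^2$. So the factor is at most $\lambda$, and induction applies. ∎

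*Proof of Theorem 3.* Let $\sigma=\sigma(Df(x))$, $\gamma=\gamma_1(f,x)$, $\alpha=\alpha_1(f,x)$ and $\psi=\psi(\lambda)$. For $y\in\mathcal B$ put $B=Df(y)$, $N=N_f(y)$ and $r=L_y(N)$. Lemma 2 with $a=x$ and $u=\lambda$ gives
$$\sigma(B)\ge\tau:=\frac{\sigma\psi}{(1-\lambda)^2},\qquad\|L_y(x)\|\le P:=\frac\sigma\gamma\Big(\alpha+\frac{\lambda^2}{(1-\lambda)^2}\Big).$$
Lemma 1 with $z=x$ then gives $B^*r=0$, $\|r\|\le P$ and $\|N-y\|\le\lambda/\gamma+P/\tau$.

In the manner of Golub and Pereyra [7], we differentiate $B^*r=0$ as $y$ moves in a unit direction. Since $\dot r=\dot B(N-y)+B\dot N$, we obtain
$$\dot N=-B^\dagger\dot B(N-y)-(B^*B)^{-1}\dot B^*r.$$
By Lemma 2, $\|\dot B\|\le2\sigma\gamma/(1-\lambda)^3$. Therefore
$$\|\dot N\|\le q:=\frac{2\sigma\gamma}{(1-\lambda)^3}\cdot\frac{\tau\lambda/\gamma+2P}{\tau^2}=\frac1{\psi^2}\Big(4(1-\lambda)\alpha+\frac{2\lambda(\psi+2\lambda)}{1-\lambda}\Big).$$
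As $\psi+2\lambda<2(1-\lambda)$, we have
$$q<\frac{4(1-\lambda)\alpha+4\lambda}{\psi^2}\le1-\frac\alpha\lambda,$$
where the last inequality is a rearrangement of $\alpha\le m(\lambda)$. This proves 2. Next,
$$\|N_f(y)-x\|\le q\|y-x\|+\|N_f(x)-x\|\le\frac{q\lambda+\alpha}\gamma<\frac\lambda\gamma,$$
which proves 1. The contraction principle gives 3. ∎

## III. THE PROOF OF THEOREM 4

We first assume (a). Multiply the inner product of each $\mathbb E_j$ by a constant so that $\|\zeta^{(j)}\|=1$. This changes none of $N_f$, $d_P$ and $\gamma_1$, and the norm of $\mathbb E$ becomes $\|\cdot\|_\zeta$. Put
$$\sigma=\sigma(Df(\zeta)|_{\zeta^\perp}),\qquad\gamma=\gamma_1(f,\zeta),\qquad d=d_P(x,\zeta),\qquad c=0.98 .$$
We may assume $d>0$. Note that $d\le\gamma d\le0.16$ and $c^2<1-0.16^2$.

By (a), $x^{(j)}$ is the orthogonal projection of $\zeta^{(j)}$ onto $\mathbb Kx^{(j)}$. Hence $\|x-\zeta\|=d$, and $\|x^{(j)}\|\ge c$ for each $j$.

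Let $\mathcal B$ be the closed ball about $\zeta$ of radius $d$, and let $V=\mathbb K\zeta^{(1)}\times\dots\times\mathbb K\zeta^{(s)}$, the orthogonal complement of $\zeta^\perp$. By multihomogeneity $f$ vanishes on $V\cap\mathcal B$, and so $Df(\zeta)$ vanishes on $V$. This is all that we need from multihomogeneity in case (a).

**Lemma 4.** *Let $y\in\mathcal B$. For all $p\in V$ and $w\in y^\perp$,*
$$\|p+w\|\ge c\max(\|p\|,\|w\|).$$
*In particular, $y+y^\perp$ meets $V$ in exactly one point $z(y)$.*

*Proof.* We have $|\langle\zeta^{(j)},w^{(j)}\rangle|=|\langle\zeta^{(j)}-y^{(j)},w^{(j)}\rangle|\le0.16\|w^{(j)}\|$. By the Cauchy–Schwarz inequality, $|\langle p,w\rangle|\le0.16\|p\|\|w\|$. Thus
$$\|p+w\|^2\ge(\|p\|-0.16\|w\|)^2+(1-0.16^2)\|w\|^2\ge c^2\|w\|^2,$$
and the same holds with $p$ and $w$ exchanged. So $V\cap y^\perp=0$. Since $V$ has dimension $s$ and $y^\perp$ has codimension $s$, we get $\mathbb E=V\oplus y^\perp$. ∎

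**Lemma 5.** *If $y$ and $z=z(y)$ both lie in $\mathcal B$, then $Df(y)|_{y^\perp}$ is injective and*
$$\|N_f(y)-z\|\le c\,\frac{\|y-z\|^2}{2d}.$$

*Proof.* Given $w\in y^\perp$, choose $p\in V$ with $p+w\in\zeta^\perp$. By Lemma 4,
$$\|Df(\zeta)w\|=\|Df(\zeta)(p+w)\|\ge\sigma\|p+w\|\ge\sigma c\|w\|.$$
Lemma 2, with $a=\zeta$ and $u=0.16$, now gives
$$\sigma(Df(y)|_{y^\perp})\ge\sigma\,(c-\delta(0.16))\ge0.56\,\sigma.$$
The same lemma gives $\|D^2f\|\le2\sigma\gamma/0.84^3\le3.4\,\sigma\gamma$ on $\mathcal B$. As $f(z)=0$, Taylor's formula on the segment $[y,z]$ yields $\|L_y(z)\|\le1.7\,\sigma\gamma\|y-z\|^2$. The conclusion follows from Lemma 1 with $H=y^\perp$, because
$$\frac{1.7}{0.56}\,\gamma\le\frac{1.7\cdot0.16}{0.56\,d}<\frac{0.49}d=\frac c{2d}.\qquad∎$$

*Proof of Theorem 4.* Assume (a). We show by induction that $x_n\in\mathcal B$ and that $z_n=z(x_n)$ satisfies
$$\|x_n-z_n\|\le\varepsilon_n,\qquad\|z_n-\zeta\|\le\varepsilon_1+\dots+\varepsilon_n .$$
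For $n=0$ this holds because $z_0=\zeta$.

Suppose that it holds for $n$. Since $\sum_{i\ge1}\varepsilon_i<d$, we have $z_n\in\mathcal B$, and Lemma 5 gives
$$\|x_{n+1}-z_n\|\le c\,\varepsilon_{n+1}.\tag{$*$}$$
In particular $\|x_{n+1}-\zeta\|\le\varepsilon_1+\dots+\varepsilon_{n+1}$, so $x_{n+1}\in\mathcal B$. Now
$$x_{n+1}-z_n=(z_{n+1}-z_n)+(x_{n+1}-z_{n+1})\in V\oplus x_{n+1}^\perp .$$
By Lemma 4 and $(*)$, both summands have norm at most $\varepsilon_{n+1}$. This completes the induction.

Each Newton step is orthogonal to the current point in every block, so $\|x_{n+1}^{(j)}\|\ge\|x^{(j)}\|\ge c$. Since $z_n^{(j)}\in\mathbb K\zeta^{(j)}$, it follows from $(*)$ that
$$d_P(x_{n+1},\zeta)^2\le\sum_j\frac{\|x_{n+1}^{(j)}-z_n^{(j)}\|^2}{\|x_{n+1}^{(j)}\|^2}\le\varepsilon_{n+1}^2 .$$
This proves the theorem in case (a).

Finally assume (b) or (c). For a rescaling $\mu$ we have $f(\mu y)=\Lambda f(y)$ with $\Lambda$ diagonal and invertible, and hence $L_{\mu y}(\mu z)=\Lambda L_y(z)$. When $Df(y)|_{y^\perp}$ is injective, $N_f(y)$ is the unique minimizer of $\|L_y\|$ on $y+y^\perp$. In case (b) $\Lambda$ is a scalar, and in case (c) the minimum is zero. In both cases, therefore, $N_f(\mu y)=\mu N_f(y)$.

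As $d_P(x,\zeta)<1$, the projection of $\zeta^{(j)}$ onto $\mathbb Kx^{(j)}$ is a nonzero multiple of $x^{(j)}$. Replacing each $x^{(j)}$ by this projection leaves every $d_P(x_n,\zeta)$ unchanged and puts us in case (a). ∎
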